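# Recovering the irrelevant information in a generalized Szilárd engine with floating walls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Szilárd engine with $N\ge2$ ideal gas particles and $q$ partitions, run by pressure equalization, turns only part of the information in the particle counts into work. We ask whether the walls themselves can recover the rest. We let them fluctuate thermally in an arbitrary, quasi-statically controlled potential, and allow them to be removed and reinserted. There is no further measurement and no force between the particles. With one spare wall, the dissipation can be made arbitrarily small for all $N$ and $q$. For a fixed initial partitioning, a spare wall, and a fixed budget of $r$ extra insertions per dividing wall, we calculate the minimal dissipation up to terms that vanish as $N\to\infty$. Its leading term is $2^{-r-1}(q-1)k_BT\ln N$, so each round of insertions halves it. To bring it below any fixed positive level, $(q-1)\log_2\ln N+O(1)$ insertions are necessary and sufficient.

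## I. Introduction

Maxwell's demon [1] raised the question of what knowledge about molecules is worth as a source of work. Szilárd's engine [2] answers it for one molecule in a box. Knowing which half holds the molecule yields $k_BT\ln2$, which is also the least cost of running the memory that stores this knowledge [3,4]. The cycle can therefore be reversible. In other engines the memory holds information that the mechanism cannot use, and this irrelevant information bounds the dissipation from below [5].

The engine with many particles [6] is an example. Song, Still, Díaz Hernández Rojas, Pérez Castillo and Marsili [7] considered an observer who counts the particles in $q$ partitions and lets the pressures equalize. They found that the average work stays bounded as $N$ grows, while the irrelevant information grows like $\frac{q-1}{2}\ln N$ for a fixed partitioning. Kolchinsky and Wolpert [8] showed that no protocol does better as long as the particles evolve independently. If the gas is first prepared in an optimal nonequilibrium state, half of the measured information can be converted at large $N$ [9]. Horowitz and Parrondo [10] converted all of it by using repulsion between the particles. They remarked that optimal protocols might also exist for an ideal gas, but the general recipe they point to switches on an interaction.

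In these treatments, the position of a wall is a control parameter. A wall that is free to fluctuate, however, responds to all the particles at once and so correlates them. Here we ask how much irrelevant information such floating walls can recover, and how many wall insertions this takes. We assume quasi-static operation, insertions and removals that cost no work, and free choice of the potential that acts on the walls.

In Sec. II we reduce the question to an optimization over binomial splittings of the gas. Section III A solves it exactly for two particles and two partitions. Sections III B and III C give the minimal dissipation for large $N$, and Sec. III D treats complete recovery. The longer proofs are in the appendices.

We use two known ideas. One is that dissipation compares a process with its time reverse [11], so that a good feedback protocol is the reverse of a good preparation [10]. The other is interpolation search, which finds an entry in a random sorted table in about $\log_2\log N$ steps [12,13]. Our asymptotically optimal engine turns out to be this algorithm run backwards.

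## II. Work and information with floating walls

We set $k_BT=1$, give the box unit length, and assume $q\ge2$. Each wall has zero thickness and a coordinate $y_j\in(0,1)$. An inserted wall blocks the particles and the other inserted walls. A retracted wall rides on a rail outside the gas and blocks nothing. Walls beyond the $q-1$ that divide the box initially are called *spare*.

The gas and all the walls are coupled to the heat bath. The work source acts through a potential $U(\mathbf y)$ on the wall coordinates alone. We fix its additive constant so that $\mu(d\mathbf y)=e^{-U}d\mathbf y$ is a probability measure. A clamp is the limit of a stiff spring, in which $\mu$ becomes a point mass. One cycle has four steps.

1. **Preparation.** We clamp and insert $q-1$ walls, creating partitions of lengths $p_1,\dots,p_q>0$.
2. **Measurement.** The observer stores the counts $\mathbf k=(k_1,\dots,k_q)$, which have probability $P(\mathbf k)=N!\prod_i p_i^{k_i}/k_i!$. This is the only measurement.
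3. **Work extraction.** A schedule that depends only on $\mathbf k$ is executed. It consists of finitely many *events*, each the insertion or removal of one wall, separated by quasi-static changes of $U$. After each event, the gas and the walls equilibrate subject to the inserted walls.
4. **Reset.** With all walls retracted, $U$ returns quasi-statically to its initial form. The memory is reset at the minimal average cost $H[\mathbf K]$, the entropy of the counts.

The dissipation per cycle is $H[\mathbf K]-\langle W\rangle$, where $W$ is the extracted work.

### A. Extractable work and dissipation

Between events, the order of the inserted walls and the counts between them are conserved. We call these data the *state* $\sigma$. Its equilibrium weight is

$$
Z_\mu(\sigma)=\int\mu(d\mathbf y)\,\mathbf 1\{\mathbf y\text{ has the order in }\sigma\}\;N!\prod_i\frac{\ell_i(\mathbf y)^{k_i(\sigma)}}{k_i(\sigma)!},\tag{1}
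$$

where the $\ell_i$ are the current partition lengths. A quasi-static change from $\mu$ to $\mu'$ yields the work $\ln[Z_{\mu'}(\sigma)/Z_\mu(\sigma)]$.

Let $Z_t$ be the weight for the potential in force at event $t=1,\dots,\tau$, and let $\sigma_t$ be the state after that event. Initially $Z_0(\sigma_0)=P(\mathbf k)$. The undivided box has weight one for every potential, so returning $U$ to its initial form costs nothing. Hence

$$
W=\sum_{t=1}^\tau\ln\frac{Z_t(\sigma_{t-1})}{Z_{t-1}(\sigma_{t-1})}
=-\ln P(\mathbf k)+\sum_{t=1}^\tau\ln\frac{Z_t(\sigma_{t-1})}{Z_t(\sigma_t)}.\tag{2}
$$

At an insertion, $f_t=Z_t(\sigma_t)/Z_t(\sigma_{t-1})$ is the probability of the transition that occurred. At a removal, $g_t=Z_t(\sigma_{t-1})/Z_t(\sigma_t)$ is the probability that reinserting the wall would restore the previous state.

Thus $F=\prod f_t$ is the probability of the whole path of states. Likewise, $G=\prod g_t$ is its probability in the *reverse process*, which starts from the undivided box and runs the schedule backwards. The mean work for given counts is $-\ln P(\mathbf k)-\Delta(\mathbf k)$, where

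$$
\Delta(\mathbf k)=\Big\langle\ln\frac FG\Big\rangle_F .\tag{3}
$$

This is the relation of Ref. [11] for our engine. Jensen's inequality gives

$$
\Delta(\mathbf k)\ \ge\ -\ln\Pr(\text{the reverse process ends in }\sigma_0)\ \ge\ 0.\tag{4}
$$

We write $\Delta_n(\mathbf k)$ for the infimum of Eq. (3) over schedules with at most $n$ insertions after the measurement. The minimal dissipation, understood as an infimum, is then

$$
D_n=\langle\Delta_n(\mathbf K)\rangle .
$$

Unless stated otherwise, we assume at least one spare wall. Our protocols use only one, and our lower bounds hold for any number.

### B. Insertions that a potential can produce

An *insertion rule* chooses a partition and a fraction $\theta\in[0,1]$ at random, from a distribution that may depend on the state. It then splits the $m$ particles of that partition according to the binomial law $\mathrm{Bin}(m,\theta)$. Every $f_t$ and $g_t$ is an insertion rule, because given $\sigma$ and $\mathbf y$ the particles are uniform within their partitions.

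Conversely, one potential can approximate any insertion rule in all states simultaneously. Fix a large number $R$. For a state $\sigma$ with count vector $\mathbf c$, let $\mu_\sigma$ place the inserted walls in the order of $\sigma$, with lengths

$$
\ell_i=e^{Rc_i}/S_\sigma,\qquad S_\sigma=\sum_i e^{Rc_i}.
$$

Let it place the wall that is about to be inserted as the rule prescribes for $\sigma$, and any other retracted walls uniformly. Now take

$$
\mu\ \propto\ \sum_\sigma S_\sigma^N\,e^{-R|\mathbf c|^2/2}\,\mu_\sigma .\tag{5}
$$

Suppose that the actual counts are $\mathbf c$. By Eq. (1), a term of the correct order with counts $\mathbf c'$ has conditional weight proportional to

$$
e^{R\,\mathbf c\cdot\mathbf c'-R|\mathbf c'|^2/2}\ \propto\ e^{-R|\mathbf c-\mathbf c'|^2/2}.
$$

Terms of the wrong order have weight zero. As $R\to\infty$, the gas therefore pushes the walls into the configuration meant for its own state, and the desired rule results. The values $\theta=0,1$ are reached as limits. The integrand in Eq. (1) is bounded, and it is continuous where the walls are distinct, so $\mu$ may also be replaced by a smooth positive density.

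These approximations preserve any finite value of Eq. (3). First approximate the $g_t$ by strictly positive realizable rules, keeping $F$ fixed. Equation (3) is then a finite sum that is continuous in the $f_t$, which we approximate next. Each event has its own potential, so the choices are independent.

We conclude that *$\Delta_n(\mathbf k)$ is the infimum of Eq. (3) over arbitrary insertion rules $f_t$ and $g_t$.*

### C. Discussion

Recovery requires both reinsertion and fluctuation. Removing a wall between known counts $a$ and $b$ contributes at least

$$
\delta(a,b)=-\ln\left[\binom{a+b}{a}\frac{a^ab^b}{(a+b)^{a+b}}\right]\le\ln(a+b+1)\tag{6}
$$

to Eq. (3), with equality at equal pressures. Here $0^0=1$. Without insertions these terms telescope, in any order of removal, to

$$
\Delta_0(\mathbf k)=-\ln\Big[N!\prod_i\frac{(k_i/N)^{k_i}}{k_i!}\Big].\tag{7}
$$

Its average $D_0$ is exactly the irrelevant information of Ref. [7].

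If instead we allow insertions but keep the walls clamped, the particles pass between partitions independently in the reverse process. The final counts are multinomial, and Eq. (4) gives $\Delta\ge\Delta_0$, in agreement with Ref. [8].

Floating walls escape this bound because their positions become correlated with the counts. This resembles Bennett's reversible measurement [3]. Any cost of creating and undoing these correlations is already included in Eq. (2), since the walls return to their initial equilibrium.

## III. Minimizing dissipation by reinserting walls

The *rank* of an inserted wall is the number of particles to its left. Our protocols are built from *relays*: the spare wall is inserted, and the old wall is then removed and becomes the spare.

For $q=2$, let $s_0=k_1$, and let $s_j$ be the rank after relay $j$. Let $\omega_j$ be the state during that relay, when both walls are in. For $n$ relays followed by a final removal, Eq. (3) reads

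$$
\Delta=\Big\langle\sum_{j=1}^n\ln\frac{f_j(\omega_j|s_{j-1})}{g_j(\omega_j|s_j)}-\ln g_{n+1}(s_n)\Big\rangle.\tag{8}
$$

### A. Minimum dissipation for two particles

We begin with $N=q=2$ and one particle in each half of the box. The pressures are equal, so pressure equalization yields nothing.

The reverse process has at most $n+1$ insertions with which to separate the particles. While the particles share a partition, each insertion separates them with probability at most $2\theta(1-\theta)\le1/2$. The probability in Eq. (4) is thus at most $1-2^{-n-1}$.

Relays attain this probability with the following reverse rule. If the particles are together, split their partition in half. If they are apart, insert the new wall next to the old one.

Condition this reverse process on ending in $\sigma_0$ and read it forwards. The result is a Markov chain that never separates two particles that are together. Every insertion outcome of this chain is obtained with $\theta=0$ or $1$ in some partition, so its transition probabilities are insertion rules. Using them as the $f_j$ makes $F/G$ constant, which gives equality in Eq. (4). Therefore

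$$
\Delta_n(1,1)=-\ln(1-2^{-n-1}),\qquad \sup\,\langle W\,|\,\mathbf k=(1,1)\rangle=\ln(2-2^{-n}).\tag{9}
$$

A single relay can already extract up to $\ln(3/2)$ from an ideal gas with no pressure difference.

### B. Minimum dissipation for a single dividing wall

Now let $N$ be large and $q=2$, and set $v=k_1k_2/N$. We first describe the mechanism.

The reverse process must place a wall at rank exactly $k_1$. Its first attempt misses by about $\sqrt v$ particles. A second wall, placed so as to cut off that many particles on average, misses by about $v^{1/4}$, and so on. This is interpolation search.

In the Gaussian approximation, the probability of success with $j$ attempts obeys

$$
A_1(v)=(2\pi v)^{-1/2},\qquad A_{j+1}(v)=\langle A_j(\sqrt v\,|\zeta|)\rangle,\tag{10}
$$

where $\zeta$ is a standard normal variable. Such recursions are familiar from interpolation search [12,13] and iterated Brownian motion [14]. The duplication formula gives $\langle|\zeta|^{-\beta}\rangle=2^{\beta/2}\Gamma(1-\beta)/\Gamma(1-\beta/2)$ for $\beta<1$, and hence

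$$
A_j(v)=\frac{(2v)^{-2^{-j}}}{\Gamma(1-2^{-j})}.\tag{11}
$$

Two things remain to be proved. No reverse process may succeed appreciably more often, which we show in Appendix A. Also, the conditioned search must be reproducible in the forward direction by insertion rules, which we show in Appendix B. Together these give, *for fixed $n$ and $k_1/N\to p_1\in(0,1)$,*

$$
\Delta_n(k_1,k_2)=-\ln A_{n+1}(v)+o(1).\tag{12}
$$

### C. Optimal work extraction with $q$ partitions

Let $\kappa_i=k_1+\dots+k_i$. We can treat the walls from left to right, relaying each $r$ times before removing it. When its turn comes, wall $i$ divides a closed sub-box with counts $\kappa_i$ and $k_{i+1}$. Equation (12) applies with $v_i=\kappa_ik_{i+1}/\kappa_{i+1}$. The contributions add, and

$$
\prod_{i=1}^{q-1}v_i=\frac1N\prod_{i=1}^qk_i.\tag{13}
$$

Appendix A shows that no other use of $r(q-1)$ insertions improves on this by more than $o(1)$.

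Both bounds hold along every sequence with $\mathbf k/N\to\mathbf p$, and hence uniformly for $|\mathbf k/N-\mathbf p|\le N^{-1/4}$. The other counts have probability $O(e^{-c\sqrt N})$ and satisfy $0\le\Delta_n\le(q-1)\ln(N+1)$. We may therefore average over $\mathbf k$.

This gives our main result. *For fixed $q\ge2$, fixed positive $\mathbf p$, fixed $r\ge0$ and at least one spare wall, as $N\to\infty$,*

$$
\boxed{D_{r(q-1)}=\alpha\ln\Big[(2N)^{q-1}\prod_{i=1}^qp_i\Big]+(q-1)\ln\Gamma(1-\alpha)+o(1),\qquad\alpha=2^{-r-1}.}\tag{14}
$$

For $r=0$ and equal partitions, this is the estimate $\frac12[(q-1)\ln(2\pi N)-q\ln q]$ of Ref. [7]. Since $H[\mathbf K]=\frac{q-1}2\ln N+O(1)$, the optimal average work satisfies

$$
\frac{\langle W\rangle}{H[\mathbf K]}\longrightarrow1-2^{-r}.\tag{15}
$$

One round of relays thus turns a bounded amount of work into an amount that grows like $\ln N$.

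### D. Complete recovery

Equation (14) takes $N\to\infty$ before $r$ grows, so it does not by itself show that the dissipation can be made small. For this we add a stage in which the wall hops over one particle at a time. Appendix C shows that such hops can spread a sharp rank into any positive distribution on an interval, almost reversibly. Spreading it uniformly gives, *with one spare wall and for every $N$, $q$ and $\mathbf k$,*

$$
\lim_{n\to\infty}\Delta_n(\mathbf k)=0.\tag{16}
$$

For large $N$, it is enough to spread the rank over a width that does not depend on $N$. Each further relay can then nearly square the width. Let $n_\varepsilon(N)$ be the least $n$ with $D_n\le\varepsilon$. Appendices A and C show that, *with at least one spare wall and for fixed $\varepsilon>0$, $q$ and $\mathbf p$,*

$$
n_\varepsilon(N)=(q-1)\log_2\ln N+O(1).\tag{17}
$$

Finally, suppose that there is no spare wall. The first event must then be the removal of some wall $i$, which contributes at least $\delta(k_i,k_{i+1})$. The state after it is deterministic, so the remaining contribution is nonnegative by Eq. (4). But the removed wall can now serve as a spare, and Eq. (16) makes the remainder arbitrarily small. Hence, *with exactly $q-1$ walls,*

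$$
\lim_{n\to\infty}\Delta_n(\mathbf k)=\min_{1\le i<q}\delta(k_i,k_{i+1}).\tag{18}
$$

This vanishes whenever a partition is empty. For equal partitions, the bounded differences inequality shows that none is empty with probability at most $\exp[-2q^2(1-1/q)^{2N}/N]$. At the operating point $N\approx1.338\,q$ identified in Ref. [7], the average of Eq. (18) is therefore exponentially small in $q$, whereas $D_0$ grows linearly.

## IV. Conclusions

The information that pressure equalization leaves unused can be extracted from an ideal gas by walls alone, provided that they fluctuate and can be reinserted. With a spare wall, all of it is recoverable. Without one, only the first removal has to dissipate. For a fixed partitioning and large $N$, each round of insertions halves the leading term of the dissipation, and $\log_2\ln N+O(1)$ rounds reduce it to any prescribed level.

These results concern ideal quasi-static operation. The potentials in Eq. (5) are finely shaped, and we have not bounded their equilibration times. We have also not determined what can be recovered when the walls carry only constant weights.

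## Appendix A: Lower bounds

Constants denoted by $C$ may change from line to line.

### 1. One insertion

Let $d,d'$ be positive integers with $dd'/(d+d')\ge v$, and let $B\sim\mathrm{Bin}(d+d',\theta)$ with arbitrary $\theta$. Stirling's bounds give

$$
\Pr(B=d)\le(2\pi v)^{-1/2}.\tag{A1}
$$

For $v\ge16$ and every nonincreasing $\Phi:[0,\infty)\to[0,1]$, we also have

$$
\langle\Phi(|B-d|)\rangle\le\Big\langle\Phi\big(\sqrt{v-v^{3/4}}\,|\zeta|\big)\Big\rangle+\Phi(v^{3/4}/2)+Cv^{-1/2}.\tag{A2}
$$

The right side decreases with $v$, so we may assume $v=dd'/(d+d')$. By linearity, it suffices to treat the indicator of an interval from $0$ to some $u\le v^{3/4}/2$. Put $\xi=|\langle B\rangle-d|$, and note that $|\mathrm{Var}\,B-v|\le\xi$.

If $\xi\le v^{3/4}$, then (A2) follows from the Berry–Esseen theorem, since a Gaussian gives most mass to an interval when centered on it. If $\xi>v^{3/4}$, Chebyshev's inequality bounds the left side by $4(v+\xi)/\xi^2\le8v^{-1/2}$.

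### 2. Repeated insertions

For $\psi\in(0,\infty]$, with $1/0=\infty$, define

$$
V_0(\psi)=\mathbf 1\{\psi=\infty\},\qquad
T_j(v,\psi)=\sup\Big\langle V_j\Big(\psi+\frac1{|B-d|}\Big)\Big\rangle,\qquad
V_{j+1}(\psi)=T_j(1/\psi,\psi).
$$

The supremum runs over all $d,d',\theta$ as above. Each $V_j$ is nondecreasing, takes values in $[0,1]$, and has $V_j(\infty)=1$.

We claim that, for fixed $j$,

$$
T_j(v,\psi)\le(1+o(1))A_{j+1}(v)\qquad\text{as }v\to\infty\text{ with }\psi\sqrt v\to0.\tag{A3}
$$

For $j=0$ this is (A1). For $j\ge1$, put $\beta=2^{-j}$ and fix $\eta>0$. By the claim for $j-1$, there is $\psi_0>0$ such that, for $\psi\le\psi_0$,

$$
V_j(\psi+1/u)\le(1+\eta)A_j(1)\,(\psi^\beta+u^{-\beta})+\mathbf 1\{u<1/\psi_0\}.
$$

Apply (A2) to $\Phi(u)=V_j(\psi+1/u)$. By Eq. (10), the main term is $(1+\eta+o(1))A_{j+1}(v)$. The other terms are $O(\psi^\beta+v^{-3\beta/4}+v^{-1/2})=o(v^{-\beta/2})$. This proves (A3).

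We also need a bound that is uniform in $j$. Write $\hat\psi=\min(\psi,1)$ and $\psi'=\psi+1/|B-d|$, with $v=1/\psi$. Then

$$
\langle(\hat\psi')^{1/2}\rangle\le C_0\hat\psi^{1/4}
$$

for an absolute constant $C_0\ge2$. This follows from (A2) when $\psi\le1/16$, and is trivial otherwise. Jensen's inequality gives $\langle(\hat\psi')^\beta\rangle\le C_0^{2\beta}\hat\psi^{\beta/2}$ for $0<\beta\le1/2$. Iterating from $V_1\le\hat\psi^{1/2}$, we obtain

$$
V_j(\psi)\le C_0^2\,\psi^{2^{-j}}\qquad(j\ge1).\tag{A4}
$$

### 3. Arbitrary schedules

Let $\mathbf k/N\to\mathbf p$. A schedule with $n$ insertions has $n+q-1$ removals, so its reverse has $n+q-1$ insertions. To succeed, the reverse process must end with a wall at each *target* rank $\kappa_1,\dots,\kappa_{q-1}$. At each insertion, we reveal the chosen partition and $\theta$ before the binomial outcome.

Set $L=N/\ln N$. Let $d_i$ and $d_i'$ be the distances from $\kappa_i$ to the nearest wall ranks on its two sides, counting the ends of the box. Define

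$$
\psi_i=\frac1{\min(d_i,L)}+\frac1{\min(d_i',L)}.
$$

For large $N$ we have $\psi_i=2/L$ initially. Success requires $\psi_i=\infty$ for all $i$.

An insertion is *aimed at $i$* if $\kappa_i$ lies strictly between the ranks that bound the chosen partition, and the mean rank of the new wall is within $2L$ of $\kappa_i$. For large $N$, it is aimed at no more than one target. An *accident* is an outcome more than $L$ from its mean. By Hoeffding's inequality, its probability is at most $2e^{-2L^2/N}$ per insertion, which is smaller than any power of $1/N$.

Barring accidents, the following statements hold.

- A removal cannot increase $\psi_i$.
- An insertion not aimed at $i$ leaves $\psi_i$ unchanged.
- An insertion aimed at $i$ adds at most $1/|B-d_i|$ to $\psi_i$. Here $B\sim\mathrm{Bin}(d_i+d_i',\theta)$, and $d_id_i'/(d_i+d_i')\ge1/\psi_i$.

Let $c_i$ count the insertions aimed at $i$ so far. Fix integers $m_i\ge0$ and consider

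$$
Y=\prod_{i=1}^{q-1}V_{m_i-c_i}(\psi_i),
$$

set to zero after an accident or once some $c_i$ exceeds $m_i$. The three statements and the definition of $V_j$ make $Y$ a supermartingale. It ends at one on success without accident and with final values $c_i=m_i$. That event thus has probability zero if some $m_i=0$, and otherwise at most

$$
\prod_iV_{m_i}(2/L)\le N^{-\sum_i2^{-m_i}+o(1)}.\tag{A5}
$$

**Lower bound in Eqs. (12) and (14).** Take $n=r(q-1)$, so that $\sum_i m_i\le(r+1)(q-1)$. By strict convexity and monotonicity, $\sum_i2^{-m_i}>(q-1)\alpha$ unless every $m_i=r+1$. All other allocations together therefore contribute $o(N^{-(q-1)\alpha})$.

In the remaining allocation, every insertion is aimed at some target. Let $J$ be the set of targets aimed at so far. Let $\Lambda(J)$ be $\prod_ik_i$ divided by the product of the gaps into which these targets cut $[0,N]$. Thus $\Lambda(\emptyset)=\prod_ik_i/N$, and $\Lambda=1$ when $J$ contains all targets. Replace $Y$ by

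$$
Y'=\big[(1+\eta)A_{r+1}(1)\big]^{q-1-|J|}\,\Lambda(J)^{-\alpha}\prod_{i\in J}V_{r+1-c_i}(\psi_i),
$$

which is set to zero as before, and also after any insertion aimed at no target.

To see that $Y'$ is a supermartingale for large $N$, only the first insertion aimed at some $i\notin J$ needs checking. At that time every wall is within $3L$ of a target in $J$. Hence $\psi_i=2/L$, and

$$
\frac{d_id_i'}{d_i+d_i'}\ge(1-o(1))\frac{\Lambda(J)}{\Lambda(J\cup\{i\})}.
$$

The right side is of order $N$, so (A3) gives the required inequality.

Since $\eta$ is arbitrary, the total probability of success is at most

$$
(1+o(1))\,A_{r+1}(1)^{q-1}\Big(\frac1N\prod_ik_i\Big)^{-\alpha}.
$$

Equation (4) now gives the lower bounds.

**Lower bound in Eq. (17).** We may assume $n\le\ln N$. Some target receives at most $m=\lfloor n/(q-1)\rfloor+1$ aimed insertions. Apply the supermartingale argument to each single factor $V_{m-c_i}(\psi_i)$, and sum over $i$. By (A4), the probability of success is at most $Cq(2/L)^{2^{-m}}$, accidents included. Therefore

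$$
\Delta_n(\mathbf k)\ge2^{-m}\ln(L/2)-\ln(Cq)
$$

for typical counts. If $D_n\le\varepsilon$, then $2^m\ge c\ln N$ with $c=c(\varepsilon,q)>0$. It follows that $n\ge(q-1)\log_2\ln N-O(1)$.

## Appendix B: Protocols with a fixed number of relays

Here $q=2$ and $k=k_1$.

### 1. Aiming a wall

Given one wall of rank $s$, inserting a second wall has $N+2$ possible outcomes $\omega$. Two of them give the new wall the same rank as the old one. We label the possible insertions by a real *aim* $z\in[0,N+2]$:

- for $z\le s+1$, split the left partition at $\theta=z/(s+1)$;
- for $z>s+1$, split the right partition at $\theta=(z-s-1)/(N-s+1)$.

Let $Q(\omega|z)$ be the law of the outcome, and let $s'$ be the new rank. The beta integral gives $\int Q(\omega|z)\,dz=1$ for each $\omega$. Thus $Q(\omega|\cdot)$ is itself the density of a random variable $\tilde z$.

Given $z$, the rank $s'$ has mean within $2$ of $z$ and variance at most $1+|z-s|$. Given $\omega$, the variable $\tilde z$ is a shifted and rescaled beta variable, with mean within $2$ of $s'$ and variance at most $1+|s'-s|$. Hence

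$$
\big\langle|s'-z|\,\big|\,z\big\rangle\le2+\sqrt{1+|z-s|},\qquad
\big\langle|\tilde z-s'|\,\big|\,\omega\big\rangle\le2+\sqrt{1+|s'-s|}.\tag{B1}
$$

Drawing the aim from a density $h$ defines an insertion rule $Q_h(\omega)=\langle h(\tilde z)\,|\,\omega\rangle$. Two applications of Jensen's inequality give

$$
\sum_\omega Q_h\ln Q_h\le\int h\ln h,\qquad
\ln Q_h(\omega)\ge\langle\ln h(\tilde z)\,|\,\omega\rangle.\tag{B2}
$$

In an undivided box we use $z\in[0,N+1]$ and $\theta=z/(N+1)$. Then (B2) still holds, and both right sides of (B1) can be replaced by $2+\sqrt{1+N}$.

### 2. Upper bound in Eq. (12)

The case $n=0$ is Stirling's formula, so let $n\ge1$ and $\alpha=2^{-n-1}$. Introduce scales and scaled ranks,

$$
a_j=v^{2^{j-n-1}},\qquad u_j=(s_j-k)/a_j\qquad(1\le j\le n).
$$

With the conventions $u_0=0$ and $u_{n+1}=1$, put

$$
\gamma(\mathbf u)=\prod_{j=0}^n\frac{\exp(-u_j^2/2|u_{j+1}|)}{\sqrt{2\pi|u_{j+1}|}}.
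$$

By Eq. (10), $\int\gamma=A_{n+1}(1)$.

*Reverse rules.* Fix $\eta\in(0,1)$. With probability $1-\eta$, choose the partition and $\theta$ so that the new wall has mean rank $k$. With probability $\eta$, use a uniform aim. The second option ensures that $-\ln G=O(\ln N)$ on every path.

Suppose that all $|u_j|$ lie in a fixed compact subset of $(0,\infty)$. Under the first option, the binomial in $g_j$ has variance $(1+o(1))a_j|u_j|$ for $j\le n$, and variance $v$ for $j=n+1$. We have $a_{j-1}^2=a_j$ and $a_1^{1/2}=v^\alpha$. The local limit theorem therefore gives, uniformly on such sets,

$$
G\ge(1-\eta-o(1))^{n+1}\,\frac{v^{-\alpha}\gamma(\mathbf u)}{a_1\cdots a_n}.\tag{B3}
$$

*Forward rules.* Fix $M>1$ and let $E=\{u:1/M\le|u|\le M\}$. Let $\phi=\gamma/c_M$ on $E^n$, where $c_M=\int_{E^n}\gamma$. Since $\gamma$ couples only neighboring indices, $\phi$ is the law of a Markov chain. Its transition densities $\phi_j$ are positive and continuous on $E\times E$, with $\phi_1$ understood as the first marginal.

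In relay $j$, aim at $k+a_j\hat u_j$. Here $\hat u_j$ is drawn from $\phi_j$, conditioned on a point of $E$ nearest to $u_{j-1}$. These aims lie in $[0,N+2]$ for large $N$.

By (B1) and induction on $j$, we have $\langle|u_j-\hat u_j|\rangle=O(a_j^{-1/2})$. Consequently $\mathbf u$ converges in law to $\phi$. The first inequality in (B2) and the chain rule give

$$
\langle\ln F\rangle\le-\sum_j\ln a_j+\int\phi\ln\phi+o(1).\tag{B4}
$$

The event that some $|u_j-\hat u_j|$ exceeds $1/(2M)$ has probability $O(N^{-\alpha})$. It thus contributes $o(1)$ to $\langle-\ln G\rangle$. On its complement, (B3) applies and $\ln\gamma$ is bounded and continuous. Adding the two estimates, we find

$$
\Delta\le\alpha\ln v-\ln c_M-(n+1)\ln(1-\eta)+o(1).
$$

Letting $M\to\infty$ and $\eta\to0$ after $N\to\infty$ proves the upper bound.

## Appendix C: Protocols with small dissipation

It suffices to treat $q=2$, since the walls can be handled one after another as in Sec. III C.

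### 1. Spreading a sharp rank

Let $\rho$ be a strictly positive distribution on an interval $I\subset\{0,\dots,N\}$ that contains $k$. We show that for every $\varepsilon>0$ there are $n$ relays such that

$$
\Big\langle\sum_{j=1}^n\ln\frac{f_j}{g_j}\Big\rangle\le-H[\rho]+\varepsilon,\qquad\langle|s_n-s^\circ|\rangle\le\varepsilon,\tag{C1}
$$

for a suitably coupled $s^\circ\sim\rho$. The number $n$ depends on $\varepsilon$ and on $\rho$ as a function of $s-k$, but not on $N$.

Fix $\eta\in(0,1)$, and let $\mathbf 1_k$ be the point mass at $k$. Put

$$
\rho_0=(1-\eta)\mathbf 1_k+\eta\rho,\qquad
\rho_j=\rho_0+\frac jn(\rho-\rho_0),\qquad
\mathcal J(s)=\sum_{s'\le s}[\rho_0(s')-\rho(s')].
$$

Note that $\rho_j\ge\eta\rho$. The constants below depend only on $\eta$ and $\rho$, and $n$ is large.

We first define an ideal law for $\omega_j$. It gives mass $\max(\mathcal J(s),0)/n$ to the hop $s\to s+1$, and mass $\max(-\mathcal J(s),0)/n$ to the hop $s+1\to s$. The remaining mass of $\rho_{j-1}(s)$ is shared equally by the two outcomes in which both walls have rank $s$. The old and new ranks then have laws $\rho_{j-1}$ and $\rho_j$. The two conditional laws therefore satisfy

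$$
\frac{f_j^\circ(\omega_j|s_{j-1})}{g_j^\circ(\omega_j|s_j)}=\frac{\rho_j(s_j)}{\rho_{j-1}(s_{j-1})}.\tag{C2}
$$

Each conditional law chooses a side of the existing wall, and then a number $b\in\{0,1\}$ of particles between the walls, with $\Pr(b=1)=\lambda=O(1/n)$. To obtain an insertion rule, replace this Bernoulli law by $\mathrm{Bin}(m,\lambda/m)$, where $m$ is the count on the chosen side. If $m=0$, then $\lambda=0$ and nothing changes.

Uniformly in $m$, the probability of $b=0$ changes by a factor $1+O(n^{-2})$, and that of $b=1$ by a factor $1+O(n^{-1})$. Each $b\ge2$ has probability at most $\lambda^b$. For ranks outside $I$, choose either side with probability $1/2$ and take $b=0$.

Next, mix into each reverse rule, with weight $n^{-2}$, the following rule. Choose a side uniformly, choose $b_*\in\{0,\dots,m\}$ with probability at least $2^{-b_*-1}$, and draw $b$ from the binomial with mean $b_*$. This binomial equals $b_*$ with probability at least $e^{-b_*}$. Thus every outcome has $g_j\ge n^{-2}(2e)^{-b}/4$.

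Let $\chi_j=\ln\rho_j$ on $I$ and $\chi_j=0$ elsewhere, and define

$$
X_j=\ln(f_j/g_j)-\chi_j(s_j)+\chi_{j-1}(s_{j-1}).
$$

By (C2) and the preceding bounds, there are three cases.

- If $b=0$, then $X_j\le C/n^2$.
- If $b=1$, which has probability $O(1/n)$, then $X_j\le C/n$.
- Each $b\ge2$ has probability at most $(C/n)^b$, and then $X_j\le2\ln n+Cb$.

Summing over $j$ gives

$$
\Big\langle\sum_j\ln\frac{f_j}{g_j}\Big\rangle\le\langle\chi_n(s_n)\rangle-\ln(1-\eta)+O\Big(\frac{\ln n}n\Big).
$$

Couple the actual chain with the ideal chain started from $\rho_0$, which ends with law $\rho$. They disagree with probability at most $\eta+O(1/n)$. The actual chain stops if it leaves $I$, and its mean final distance from $I$ is $O(1/n)$. Therefore

$$
\langle\chi_n(s_n)\rangle\le-H[\rho]+\eta\max_I|\ln\rho|+O(1/n),\qquad
\langle|s_n-s^\circ|\rangle\le\eta|I|+O(1/n).
$$

Choosing first $\eta$ and then $n$ proves (C1).

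To prove Eq. (16), take $\rho$ uniform on $\{0,\dots,N\}$, and use a uniform $\theta$ for the final removal. Then $g_{n+1}=1/(N+1)=e^{-H[\rho]}$, and Eq. (8) gives $\Delta\le\varepsilon$.

### 2. Upper bound in Eq. (17)

Fix $0<\varepsilon\le1$ and let $N$ be large, with $k/N$ bounded away from $0$ and $1$. Put $\nu=\lceil\log_2\ln N\rceil$ and

$$
a_j=\min\big(N^{3/4},\ 4^{j+1}\varepsilon^{-2}e^{2^j}\big),\qquad0\le j\le\nu.
$$

Then $a_0=4e/\varepsilon^2\ge10$ and $a_\nu=N^{3/4}$, and

$$
\frac{\sqrt{a_{j+1}}}{a_j}\le\varepsilon2^{-j}+N^{-3/8}.\tag{C3}
$$

First apply (C1) with $\rho(s)\propto e^{-|s-k|/a_0}$ on an interval centered at $k$. Choose the interval long enough that the normalizing sum is at least $2a_0$. This is possible independently of $N$, because the sum over all integers is $\coth(1/2a_0)>2a_0$.

This stage uses a number of relays that depends only on $\varepsilon$. Restart the index at its end, writing $s_0$ for the resulting rank and $z_0\sim\rho$ for the coupled variable. The stage contributes at most

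$$
-\ln(2a_0)-\langle|z_0-k|\rangle/a_0+\varepsilon\tag{C4}
$$

to Eq. (8).

Now let $h_j(z)=e^{-|z-k|/a_j}/\mathcal N_j$ be a probability density on $[0,N+2]$, so that $\mathcal N_j\le2a_j$. In relay $j=1,\dots,\nu$, draw the forward aim $z_j$ from $h_j$ and the reverse aim from $h_{j-1}$. For the final removal, use $h_\nu$ restricted to $[0,N+1]$ and renormalized, which only increases it.

We have $\langle|z_j-k|\rangle\le a_j$. By (B1) and induction, $\langle|s_j-k|\rangle\le2a_j$, since $2+\sqrt{1+3a}\le a$ for $a\ge10$.

Group $\ln f_j$ with $-\ln g_{j+1}$ in Eq. (8). Let $\tilde z_j$ be the auxiliary variable of (B2) for the rule $g_{j+1}$. The normalizations $\mathcal N_j$ cancel, leaving

$$
\langle\ln f_j-\ln g_{j+1}\rangle
\le\frac{\langle|\tilde z_j-k|\rangle-\langle|z_j-k|\rangle}{a_j}
\le\frac{\langle|\tilde z_j-s_j|\rangle+\langle|s_j-z_j|\rangle}{a_j}.
$$

The same bound, plus $\varepsilon$, holds for $j=0$ with (C4) in place of $\langle\ln f_j\rangle$. By (B1) and (C1), the right side is at most $C\sqrt{a_{j+1}}/a_j$ for $j<\nu$, and at most $CN^{-1/4}$ for $j=\nu$. Here $C$ is an absolute constant.

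Summing with (C3) gives $\Delta\le C\varepsilon+o(1)$, using $\log_2\ln N+O(1)$ relays. We apply this to each of the $q-1$ walls with $\varepsilon$ reduced by a constant factor, and average over the counts as in Sec. III C. This completes the proof of Eq. (17).
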